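# Coded Caching for Content Distribution with Arbitrary Popularity: Detailed Proofs of an Asymptotic Gap Below Two

Claude

*Autonomous unpublished manuscript*

Wang, Tian and Liu [1] bound the ratio between the traffic rate of a coded caching scheme and a lower bound, for Zipf popularity and $K,N\to\infty$. Their bound contains the factor $(M-\theta)/(\theta M-\theta^2-\theta^2M)$ with $0<\theta<1$, which is at least $4$ when its denominator is positive. We prove that, for independent requests with **any** common popularity, a different scheme is within a factor

$$\min\{c(M),\,1.99\}+o(1),\qquad c(M)=1+\frac{M}{1+\sqrt{M^2+2M}},$$

of the optimum over all codes, whenever the optimal rate tends to infinity. This covers every regime of [1] with fixed cache size $M$. For $M=1,2,5,10$, the constant is below $1.37$, $1.53$, $1.73$, $1.84$, respectively. For finite systems our bounds carry an additive term. The scheme uses coded placement and needs very long contents.

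***Earlier work:*** The model comes from [2], [3]. Order optimality was proved for Zipf popularity in [4] and for multi-level popularity in [5]. For arbitrary popularity, Zhang, Lin and Wang [6] obtained a factor $87$ with an additive term $2$, and a factor $55$ in the journal version. For uniform popularity, the factor $4.7$ of [7] was lowered to $2.00884$ by Yu, Maddah-Ali and Avestimehr [9]. Our asymptotic factor is below all of these.

Several tools are borrowed. Lemma 1 applies the monomial interference alignment of [10], in the multi-antenna form of [11]; such alignment was used for storage codes in [12]. Caching only the contents above a popularity threshold follows [4], [6]. Lemma 2 collects standard facts from [8], [9], [13]. Theorem 2 combines the thinning of requests from [3] with Han's inequality, used as in [5], [9]. That argument alone gives a factor tending to $2$ as $M$ grows. The new entropy inequality in Lemma 3 keeps the factor uniformly below $2$.

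***Setting:*** A server holds $N$ independent uniform contents $W_1,\dots,W_N$ of $F$ bits each. Each of $K$ users stores an arbitrary function $Z_k$ of the contents, of at most $MF$ bits, where $M>0$. The request vector $d=(d_1,\dots,d_K)$ has independent entries with law $P=(p_1,\dots,p_N)$, and $D(d)$ is its set of entries. The server broadcasts $X_d$, and user $k$ decodes $W_{d_k}$ from $(d,Z_k,X_d)$. The optimal traffic rate $R^*$ is the infimum of the expected broadcast length divided by $F$, when the error probability must vanish for every $d$ as $F\to\infty$. Put

$$\rho_n=1-(1-p_n)^K,\qquad L(\sigma)=\sum_{n=1}^N\min\{\rho_n,\sigma\},\qquad \Lambda(M)=L\Big(\frac1{M+1}\Big).$$

Let $R^{ub}$ be the lower convex envelope of $\Lambda$ on $(0,\infty)$, evaluated at $M$. Entropies are measured in units of one content.

***Lemma 1:*** Let $\mathcal H\subseteq[N]$ and $\varepsilon>0$. There is a zero-error scheme with cache size at most $M$ whose traffic rate under every request vector $d$ is at most

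$$\frac{|\mathcal H|}{M+1}+|D(d)\setminus\mathcal H|+\varepsilon .$$

***Proof:*** Requested contents outside $\mathcal H$ are sent uncoded. We may therefore assume $\mathcal H\ne\emptyset$ and replace each request outside $\mathcal H$ by an arbitrary one inside it. Fix positive integers $a,b$ with $a/b\le M$.

1) *Choice of coefficients.* Take variables $x_0$ and $x_{k,i,n,j}$, for $k\in[K]$, $i\in[a]$, $n\in\mathcal H$, $j\in[b]$. Given $d$, the *cross variables* are $x_0$ and those with $n\ne d_k$. Their number is $\gamma=Kab(|\mathcal H|-1)+1$. Let $\mathcal P_h(d)$ be the space of polynomials in the cross variables of degree less than $h$ in each variable. It has dimension $h^\gamma$. Let $h\ge2$ be a multiple of $a$, and put $\ell=(a+b)h^\gamma/a$.

We claim that over some field $\mathbb F=\mathbb F_{2^s}$ there are points $\xi_1,\dots,\xi_\ell$, each assigning values to all the variables, with the following property. For every $d$ and $k$, the linear map

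$$(f_1,\dots,f_b,e_1,\dots,e_a)\mapsto\Big(\big(\textstyle\sum_{j}x_{k,i,d_k,j}f_j+e_i\big)(\xi_t)\Big)_{i\in[a],\,t\in[\ell]}\tag{1}$$

is injective on $\mathcal P_h(d)^{a+b}$.

The matrix of (1) is square. Its determinant is a polynomial over $\mathbb F_2$ in the coordinates of the points. There are finitely many pairs $(d,k)$, so it suffices to show that each determinant is a nonzero polynomial and then take $s$ large.

Consider the more general map whose $t$-th block of outputs is $G_t\,(f(\xi_t),e(\xi_t))^{\mathsf T}$, where $G_t$ is an $a\times(a+b)$ matrix of new variables. Specialize $G_t$ to select the coordinates $t,\dots,t+a-1$ modulo $a+b$. Each of the $a+b$ polynomials is then evaluated at exactly $h^\gamma$ points. Up to sign, the determinant becomes a product of determinants of distinct monomials evaluated at independent points. Each factor is a nonzero polynomial, because the terms in its expansion are distinct monomials.

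Over the algebraic closure we can thus choose values for which the general determinant is nonzero and the last $a$ columns of every $G_t$ are independent. Row operations turn $G_t$ into $[H_t\ \ I]$. The variables $x_{k,i,d_k,j}$ are not cross variables, so we may give them the entries of $H_t$ as their values at $\xi_t$. This makes (1) injective and proves the claim.

2) *Placement.* Split $W_n$, $n\in\mathcal H$, into vectors $W_{n,1},\dots,W_{n,b}\in\mathbb F^\ell$. User $k$ stores

$$\sum_{n\in\mathcal H}\sum_{j=1}^b x_{k,i,n,j}(\xi_t)\,W_{n,j}(t),\qquad i\in[a],\ t\in[\ell].$$

This takes memory $a/b$.

3) *Delivery.* Let $V=\{(f(\xi_t))_t:f\in\mathcal P_{h-1}(d)\}$. Injectivity of (1) gives $\dim V=(h-1)^\gamma$. The server sends the coset of every $W_{n,j}$ modulo $V$.

After a fixed coset representative is subtracted, the unknown part of $W_{n,j}$ is the evaluation of some $f_{n,j}\in\mathcal P_{h-1}(d)$. The cache of user $k$ then supplies the output of (1) for

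$$f_j=f_{d_k,j},\qquad e_i=\sum_{n\ne d_k}\sum_j x_{k,i,n,j}f_{n,j}\in\mathcal P_h(d).$$

Hence user $k$ recovers $W_{d_k}$. Each content of $\mathcal H$ costs $1-(h-1)^\gamma/\ell$, which tends to $1/(1+a/b)$ as $h\to\infty$. Choose $a/b$ close to $M$, then $h$ large, and repeat the code on longer contents. $\blacksquare$

***Lemma 2:*** In proving lower bounds on $R^*$, we may measure the rate by $\mathbb E\,H(X_d)$ and assume the following.

- $H(Z_k)\le M$, and decoding is exact.
- $H(X_d)$ is unchanged when the entries of $d$ are permuted.
- $z(j,A):=H(Z_B\mid W_A)$ is the same for all sets $B$ of $j$ users, and $z(j,A)/j$ is nonincreasing in $j$.

Moreover, if user $k$ decodes $W_n$ from a message $X$, then for any random variable $C$,

$$H(X\mid C)\ge H(W_n\mid C,Z_k)+H(X\mid C,Z_k,W_n).\tag{2}$$

***Proof:*** Append to $X_d$ the $K$ bitwise differences between the requested and the decoded contents. Decoding becomes exact. If the error probability is at most $\delta$, the entropy grows by at most $K(\delta+1/F)$, which vanishes in the limit.

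Next, run $K!$ independent copies of the scheme, one for each labeling of the users. Normalized entropies become averages over the labelings, which gives both symmetries. The expected rate is unchanged, because the requests are exchangeable. By symmetry and conditioning, $z(j,A)-z(j-1,A)$ is nonincreasing in $j$. Hence so is $z(j,A)/j$.

Finally, the right side of (2) equals $H(X\mid C,Z_k)$. $\blacksquare$

***Theorem 1:*** For all $N,K,M,P$, we have $R^*\le R^{ub}\le\Lambda(M)$.

***Proof:*** Content $n$ is requested with probability $\rho_n$. Lemma 1 with $\mathcal H=\{n:\rho_n>1/(M+1)\}$ therefore gives expected rate at most $\Lambda(M)+\varepsilon$. Memory sharing gives the convex envelope. $\blacksquare$

***Theorem 2:*** For all $N,K,M,P$ and $0<\sigma<1$, with $L=L(\sigma)$,

$$R^*\ge\Big(1-\frac{M\sigma}{1+\sqrt{1-\sigma^2}}\Big)L-M\sigma-\frac{M\sigma}{2(1-\sigma)}\sqrt L,\tag{3}$$

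$$R^*\ge\Big(1-\frac{M\sigma}{2(1-\sigma)}\Big)L-M\sigma.\tag{4}$$

***Proof:*** 1) *Thinning.* Put $\tau=1-(1-\sigma)^{1/K}$, $\sigma_t=1-(1-\tau)^t$ and $q_n=\min\{p_n,\tau\}$. Mark each user $t$ independently with probability $q_{d_t}/p_{d_t}$. Let $A_t$ be the set of contents requested by the marked users among $1,\dots,t$.

Then $\mathbb P(n\in A_t)=\phi_t(\min\{\rho_n,\sigma\})$, where $\phi_t(x)=1-(1-x)^{t/K}$ is convex and vanishes at $0$. The events $\{n\in A_t\}$ are pairwise negatively correlated, because $1-q_n-q_{n'}\le(1-q_n)(1-q_{n'})$. Consequently,

$$\mathbb E|A_K|=L,\qquad \mathbb E|A_t|\le L\sigma_t/\sigma,\qquad \operatorname{Var}|A_t|\le L.\tag{5}$$

2) *Cache entropy.* For $1\le t\le K$, put

$$J_t=1+|A_{t-1}|,\qquad w_t=\frac{z(J_t,A_{t-1})}{J_t},\qquad b_t=\frac{z(J_t,A_{t-1})-z(J_t,A_t)}{J_t}\ge0 .$$

Fix the requests and marks. Apply (2) successively to the marked users who bring a new content. If user $t$ is one of them, its term equals $1-J_tb_t$. Averaging gives

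$$\mathbb E\,H(X_d)\ge L-\sum_t\mathbb E\,b_t-\sum_t\mathbb E\big[|A_{t-1}|\,b_t\big].\tag{6}$$

Lemma 2 gives $w_1\le M$ and $w_{t+1}\le w_t-b_t$. Since the contents are independent, $\sum_{n\notin A}I(W_n;Z_B\mid W_A)\le H(Z_B\mid W_A)$. Together with $q_n\le\tau$, this yields

$$\mathbb E[b_t\mid A_{t-1}]\le\tau w_t\le\tau M.\tag{7}$$

Write $\beta_t=\mathbb E\,b_t$ and $m_t=M-\sum_{i\le t}\beta_i$. Then $\beta_t\le\tau m_{t-1}$, so $m_t\ge(1-\tau)m_{t-1}$. It follows that

$$\sum_t\beta_t\le M\sigma,\qquad \beta_t\le\frac{\tau\, m_K}{(1-\tau)^{K-t+1}}=m_K\,\frac{\sigma_t-\sigma_{t-1}}{1-\sigma}.\tag{8}$$

3) *Proof of (4).* By (5) and (7), the last sum in (6) is at most

$$\frac{ML}{\sigma}\sum_t\tau\sigma_{t-1}=\frac{ML}{\sigma}(K\tau-\sigma).$$

Also $K\tau\le-\ln(1-\sigma)\le\sigma+\frac{\sigma^2}{2(1-\sigma)}$. With (8), this proves (4).

4) *Proof of (3).* By (5), $\mathbb E(|A_{t-1}|-\mathbb E|A_{t-1}|)^+\le\sqrt L/2$. So by (7), the last sum in (6) is at most

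$$\frac L\sigma\sum_t\sigma_{t-1}\beta_t+\frac{K\tau M}{2}\sqrt L .$$

Let $y=1-\sqrt{1-\sigma^2}$. Then $y\le\sigma$ and $(\sigma-y)^2=2y(1-\sigma)$. By (8),

$$\sum_t\sigma_{t-1}\beta_t\le y(M-m_K)+\sum_t(\sigma_{t-1}-y)^+\beta_t\le y(M-m_K)+\frac{m_K}{1-\sigma}\int_0^\sigma(u-y)^+du=yM .$$

Since $y/\sigma=\sigma/(1+\sqrt{1-\sigma^2})$ and $K\tau\le\sigma/(1-\sigma)$, we obtain (3). $\blacksquare$

***Lemma 3:*** Take a scheme as in Lemma 2 and an integer $1\le S\le K$. For a set $U$ of $S$ contents, let

$$r(U)=\min\Big\{S,\ \min_{d:\,U\subseteq D(d)}H(X_d)\Big\}.$$

For every set $\mathcal N$ of $N_1>2S$ contents, the average of $r(U)$ over the $S$-subsets of $\mathcal N$ is at least

$$\frac{7S-4}{9}-\frac{5S^2+5S+2}{18}\cdot\frac{(N_1-S)M}{(N_1-2S)^2}.\tag{9}$$

***Proof:*** 1) *Symmetric form.* For each ordering $e$ of $U$, there is a message $X_e$ of entropy $r(U)$ from which every user $i\le S$ decodes $W_{e_i}$. Indeed, either send $W_U$ uncoded, or permute a minimizing $d$ so that it begins with $e$.

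Condition all entropies on the contents outside $\mathcal N$, which increases neither cache nor message entropies. Then symmetrize as in Lemma 2, now over all labelings of these $S$ users and $N_1$ contents. All the messages have a common entropy $R$, which is at most the average in question. By symmetry, the following quantities are well defined:

- $R_j=H(X_e\mid Z_{[j]},W_{e_1},\dots,W_{e_j})$.
- $\bar z(j,u)$, the entropy of $j$ caches given all but $u$ contents.

Put $a_j=\bar z(j,N_1-j+1)-\bar z(j,N_1-j)\ge0$. Repeated use of (2) gives

$$R\ge j-\sum_{i=1}^{j}a_i+R_j,\qquad 0\le j<S.\tag{10}$$

Let $\nu=N_1-S$ and $\nu'=N_1-2S$. For independent contents, $I(W_n;Z_B\mid W_A)$ is nondecreasing in the set $A\not\ni n$. Hence $\bar z(j,u)$ is concave in $u$. As $N_1-j\ge\nu$, we get $\bar z(j,u)\le jM-(\nu-u)a_j$ for $u\le\nu$. Therefore

$$T_j:=\sum_{u=1}^{\nu}\bar z(j,u)\le\nu jM-\frac{\nu(\nu-1)}2a_j\quad(1\le j\le S),\qquad T_0=0.\tag{11}$$

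2) *A bound on $R_j$.* Fix $0\le j<S$. Put $k=S-j$ and $g=\lfloor\nu/k\rfloor\ge\nu'/k$. Choose disjoint blocks $G_1,\dots,G_k$ of $g$ contents each. Write $G=(G_1,\dots,G_k)$ and $G_{k+1}=G_1$. Give users $1,\dots,j$ fixed distinct requests outside the blocks.

Let $Y$ consist of $g$ messages. In the $i$-th, user $j+l$ requests the $i$-th content of $G_l$, for every $l\in[k]$. Define $Y'$ in the same way, with $G_{l+1}$ in place of $G_l$. Let $C$ consist of $Z_{[j]}$ and all contents outside the blocks. Then $H(Y\mid C)$ and $H(Y'\mid C)$ are at most $gR_j$.

The function $\Delta(u)=\bar z(j+1,u)-\bar z(j,u)$ is a conditional entropy of one cache. It lies in $[0,M]$ and is nondecreasing in $u$. Put $C_l=(C,G_1,\dots,G_{l-1})$. User $j+l$ decodes $G_l$ from $Y$ and $G_{l+1}$ from $Y'$, so

$$\begin{aligned}\Delta((k-l+1)g)&\ge H(Z_{j+l}\mid C_l,Y)\\&=H(G_l\mid C_l,Y)+H(Z_{j+l}\mid C_{l+1},Y)\\&\ge H(G_l\mid C_l,Y)+H(G_{l+1}\mid C_{l+1},Y,Y').\end{aligned}$$

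The last term is zero when $l=k$. Summing over $l$ and using $H(G\mid C)\ge kg-jM$, we find

$$\sum_{i=1}^k\Delta(ig)\ge H(G\mid C,Y)+H(G\mid C,G_1,Y,Y')\ge2(kg-jM)-3gR_j-g .$$

On the other hand, $\Delta(kg)\le M$, and $g\Delta(ig)\le\sum_{u=ig+1}^{(i+1)g}\Delta(u)$ for $i<k$. The left side is thus at most $M+(T_{j+1}-T_j)/g$. Divide by $g$ and use $1/g\le k/\nu'$ to obtain

$$3R_j\ge2k-1-\frac{(2j+1)kM}{\nu'}-\frac{k^2(T_{j+1}-T_j)}{\nu'^2}.\tag{12}$$

3) *Cancelling the $a_i$.* Multiply (10) by $3k$, insert (12), and sum over $j=0,\dots,S-1$. With $s_i=S-i$, summation by parts gives

$$\frac{3S(S+1)}2R\ge\sum_jk(3j+2k-1)-\frac M{\nu'}\sum_j(2j+1)k^2-\sum_{i=1}^S\Big[\frac{3s_i(s_i+1)}2a_i+\frac{(s_i+1)^3-s_i^3}{\nu'^2}T_i\Big].$$

We have $(s_i+1)^3-s_i^3>3s_i(s_i+1)$ and $\nu(\nu-1)\ge\nu'^2$. So by (11) and $a_i\ge0$, the last sum is at most

$$\frac{\nu M}{\nu'^2}\sum_{i=1}^S i\big[(s_i+1)^3-s_i^3\big]=\frac{\nu M}{\nu'^2}\cdot\frac{S^2(S+1)^2}4 .$$

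The first two sums equal $S(S+1)(7S-4)/6$ and $S(S+1)(S^2+S+1)/6$. Using $1/\nu'\le\nu/\nu'^2$ and dividing by $3S(S+1)/2$ gives (9). $\blacksquare$

***Theorem 3:*** Along any sequence of systems and numbers $\sigma$ with $0<\sigma\le1/4$, $M\sigma\le2$ and $L(\sigma)\to\infty$,

$$R^*\ge\Big(\frac79-\frac5{18}\cdot\frac{M\sigma(1-\sigma)}{(1-2\sigma)^2}-o(1)\Big)L(\sigma).$$

***Proof:*** Write $L=L(\sigma)$ and note that $L\le K$. Fix $0<\eta<1/4$ and put $S=\lfloor(1-2\eta)L\rfloor$.

1) *Independent inclusions.* Extend $d$ to an infinite i.i.d. sequence. Let $K^\circ$ be an independent Poisson variable of mean $(1-\eta)K$, so that $\mathbb P(K^\circ>K)\to0$. The set $D^\circ=\{d_1,\dots,d_{K^\circ}\}$ contains each $n$ independently, with probability $\rho_n^\circ=1-e^{-(1-\eta)Kp_n}$.

For $0\le p\le1$ we have $e^{-Kp}-(1-p)^K\le Kp^2e^{-(K-1)p}/2\le p$. By concavity of $1-e^{-x}$, it follows that $\rho_n^\circ\ge(1-\eta)(\rho_n-p_n)$. Thus $\lambda_n=\min\{\rho_n^\circ,\sigma\}$ satisfies

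$$\sum_n\lambda_n\ge(1-\eta)(L-1).$$

2) *A random library.* Put each $n$ in $\mathcal N$ independently with probability $\lambda_n/\sigma$. Form $U^\circ$ by keeping each element of $\mathcal N$ independently with probability $\sigma$. Since $\lambda_n\le\rho_n^\circ$, we can couple $(\mathcal N,U^\circ)$ with the requests so that $U^\circ\subseteq D^\circ$.

The sizes $|U^\circ|$ and $|\mathcal N|$ have means $\sum_n\lambda_n$ and $\sum_n\lambda_n/\sigma$, and variances at most their means. By Chebyshev's inequality, the event $\mathcal E=\{|U^\circ|\ge S,\ |\mathcal N|\ge S/\sigma\}$ has probability tending to $1$.

3) *Reduction to Lemma 3.* On $\mathcal E$, choose a uniform $S$-subset $U$ of $U^\circ$. Given $\mathcal N$ and $|U^\circ|$, it is a uniform $S$-subset of $\mathcal N$. If also $K^\circ\le K$, then $H(X_d)\ge r(U)$.

The function $(x-S)/(x-2S)^2$ decreases for $x>2S$, and $r\le S$. Hence Lemma 3 gives

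$$\mathbb E\,H(X_d)\ge\mathbb P(\mathcal E)\Big[\frac{7S-4}9-\frac{5S^2+5S+2}{18S}\cdot\frac{M\sigma(1-\sigma)}{(1-2\sigma)^2}\Big]-S\,\mathbb P(K^\circ>K).$$

The right side does not depend on the scheme, and the bracket is $O(L)$. Divide by $L$, pass to the limit, and let $\eta\to0$. $\blacksquare$

***Theorem 4 (main result):*** For all $N,K$, all $M>0$ and every popularity $P$, with $\Lambda=\Lambda(M)$,

$$R^*\le R^{ub}\le\Lambda\le\min\Big\{2R^*+2,\ \ c(M)\Big(R^*+1+\tfrac12\sqrt\Lambda\Big)\Big\}.\tag{13}$$

Along every sequence of systems with $R^*\to\infty$, in which $N,K,M,P$ may all vary,

$$\frac{R^{ub}}{R^*}\le\min\{c(M),\,1.99\}+o(1).\tag{14}$$

***Proof:*** Take $\sigma=1/(M+1)$. Then $M\sigma<1$ and $M\sigma/(1-\sigma)=1$, and the coefficient of $L$ in (3) is $1/c(M)$. Theorems 1 and 2 give (13). Since $c(M)<2$, it follows that $R^{ub}/R^*\le c(M)+o(1)$ when $R^*\to\infty$. For the constant $1.99$, split the sequence into two cases.

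1) *The case $M\le195$.* The function $c(M)=1+1/(1/M+\sqrt{1+2/M})$ is increasing, and $c(195)<1.9899$.

2) *The case $M>195$.* Put $M_\pm=M\pm(M+1)/12$ and $\sigma_\pm=1/(M_\pm+1)$, that is,

$$\sigma_+=\frac{12}{13(M+1)},\qquad\sigma_-=\frac{12}{11(M+1)}.$$

The definition of the envelope gives $R^{ub}\le\frac12[L(\sigma_+)+L(\sigma_-)]$. Both $L(\sigma_+)$ and $L(\sigma_-)$ are at least $12\Lambda/13$, so they tend to infinity.

We have $1+\sqrt{1-\sigma_+^2}\ge2-\sigma_+\ge2M/(M+1)$ and $M\sigma_+/(1-\sigma_+)\le1$. So (3) gives

$$R^*\ge\Big(\frac7{13}-o(1)\Big)L(\sigma_+).$$

Next, $\sigma_-<0.0056$ and $M\sigma_-=12/11-\sigma_-$. The function $(12/11-\sigma)(1-\sigma)/(1-2\sigma)^2$ increases on $[0,0.0056]$ and is below $1.104$ at the right endpoint. Since $7/9-5(1.104)/18>0.4711$, Theorem 3 gives

$$R^*\ge(0.4711-o(1))\,L(\sigma_-).$$

Finally, $\frac12\big(\frac{13}7+\frac1{0.4711}\big)<1.99$, which proves (14). $\blacksquare$

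***Corollary:*** Fix $M>0$ and $v\ge0$. Let $p_n$ be proportional to $n^{-v}$, and let $K,N\to\infty$ at any relative speed. Then

$$\limsup\frac{R^{ub}}{R^*}\le\min\{c(M),\,1.99\}.$$

If $v>1$ and $K=\omega(N^v)$, the upper limit is also at most $(M+\sqrt{M^2+1})/(M+1)$. If $v<1$ and $K=o(N)$, which includes $K=O(N^v)$, the ratio tends to $1$.

***Proof:*** 1) For $v>1$ we have $p_n\ge n^{-v}/\zeta(v)$, so $\rho_n\to1$ for each fixed $n$. For $v\le1$ we have $\max_np_n\to0$, so any fixed number of requests are distinct with probability tending to $1$. In both cases $\sum_n\rho_n\to\infty$. Since $\Lambda\ge\sum_n\rho_n/(M+1)$, (13) shows that $R^*\to\infty$, and (14) applies.

2) Let $v>1$ and $K=\omega(N^v)$. Then $\min_n\rho_n\to1$, so eventually $L(\sigma)=N\sigma$ for $\sigma=1/\sqrt{M^2+1}$. Now (3) gives $R^*\ge(1-o(1))N/(M+\sqrt{M^2+1})$, while $R^{ub}\le N/(M+1)$.

3) Let $v<1$ and $K=o(N)$, and fix $\eta,\sigma\in(0,1)$. Uniformly over $n>\eta N$, we have $Kp_n\to0$, and hence $\min\{\rho_n,\sigma\}=(1-o(1))Kp_n$. The total popularity of these contents tends to $1-\eta^{1-v}$. Letting $\eta\to0$ shows that $L(\sigma)/K\to1$. By (3), $\liminf R^*/K\ge1-M\sigma$. Let $\sigma\to0$ and use $R^*\le R^{ub}\le K$. $\blacksquare$

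***References***

[1] S. Wang, X. Tian and H. Liu, "Exploiting the unexploited of coded caching for wireless content distribution: Detailed theoretical proofs," arXiv, July 2014.

[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] U. Niesen and M. A. Maddah-Ali, "Coded caching with nonuniform demands," arXiv:1308.0178.

[4] M. Ji, A. M. Tulino, J. Llorca and G. Caire, "Order-optimal rate of caching and coded multicasting with random demands," arXiv:1502.03124.

[5] J. Hachem, N. Karamchandani and S. Diggavi, "Coded caching for multi-level popularity and access," arXiv:1404.6563.

[6] J. Zhang, X. Lin and X. Wang, "Coded caching under arbitrary popularity distributions," *Proc. ITA*, 2015, and *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[7] C.-Y. Wang, S. H. Lim and M. Gastpar, "A new converse bound for coded caching," arXiv:1601.05690.

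[8] C.-Y. Wang, S. Saeedi Bidokhti and M. Wigger, "Improved converses and gap results for coded caching," arXiv:1702.04834.

[9] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," arXiv:1702.04563.

[10] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[11] T. Gou and S. A. Jafar, "Degrees of freedom of the $K$ user $M\times N$ MIMO interference channel," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[12] V. R. Cadambe, S. A. Jafar, H. Maleki, K. Ramchandran and C. Suh, "Asymptotic interference alignment for optimal repair of MDS codes in distributed storage," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[13] C. Tian, "Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching," *Entropy*, vol. 20, 2018.
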